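# A Short Proof of Root-$n$ Consistency for Censoring Weighted Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Lu and Li (2011) estimate the central subspace of a censored regression by inverse censoring probability weighted least squares. Their main theorem asserts that the coefficient matrix is asymptotically normal and, under linearity and coverage conditions, that the subspace estimator is $\sqrt n$-consistent. We give a short proof from the law of large numbers, the central limit theorem and Doob's inequality. The proof starts from their assumed expansion of the censoring estimator and makes three requirements explicit: failures must be observable, the true weights and weighted residuals must have finite variance, and the expansion must hold uniformly over the uncensored sample points. Examples show that the theorem is false if any of these is omitted. The weights and predictors may be unbounded. The same proof covers survival beyond the end of follow-up, provided the centering and the coverage condition refer to a truncated coefficient matrix.

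**Keywords:** Asymptotic normality; Censored data; Central subspace; Estimated weights; Sufficient dimension reduction.

## 1. Introduction

Sufficient dimension reduction replaces a predictor vector $X\in\mathbb R^p$ by a few linear combinations that carry all its information about a response $Y$. The target is the central subspace $\mathcal S_{Y|X}$, the smallest subspace with a basis $\Gamma$ such that $Y\perp\!\!\!\perp X\mid\Gamma^\top X$. Sliced inverse regression (Li, 1991) estimates it from complete data. Versions for censored responses were developed by Li et al. (1999) and Nadkarni et al. (2011). Lu and Li (2011) instead regress transformations of $Y$ on $X$ by inverse censoring probability weighted (ICPW) least squares. Their Theorem 1 is the subject of this article.

The difficulty in such a theorem is that the weights are estimated from the same sample to which they are applied. There are three usual ways to handle this. One rewrites the error as a martingale integral. Its integrand depends on the whole sample and is not predictable, so a further argument, typically using weak convergence of processes, is needed to replace it by its limit. Another treats the estimator as a functional of the empirical distribution, as Overgaard (2024) does for stratified Kaplan–Meier weights and bounded outcomes. The third, which is closest to ours, linearizes the weights and applies a projection theorem to the resulting double sum (Hoeffding, 1948; Newey and McFadden, 1994, Section 8). Its usual form needs a lower bound on the probability of remaining uncensored and a square-integrable kernel. An eigenvector perturbation theorem then leads from the coefficients to the subspace.

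Our proof rests on three direct calculations. First, an exact identity for the weights shows that all of them have small relative error, with no lower bound on that probability. Second, a count of indices handles the whole double sum, including its diagonal, without a projection theorem. Third, the triangle inequality gives the subspace rate. We also identify the conditions that must accompany the printed hypotheses, which are insufficient when read literally.

The individual devices are known. The control of the weights follows an argument of Owen (1990) for empirical likelihood. Truncation and index counting are standard for U- and V-statistics. The population argument adapts Li and Duan (1989) and Li (1991). The subspace bound is of the type due to Davis and Kahan (1970) and Wedin (1972), and we obtain it by the familiar best low-rank approximation argument (Eckart and Young, 1936). Each is proved below in the form needed. The Web Appendix containing Lu and Li's own proof was not available to us, so our comparison is with the standard arguments just described.

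## 2. Dimension Reduction with Estimated Censoring Weights

### 2.1 The least squares target and its ICPW estimator

Let $Y\ge0$ and $C\ge0$ be the survival and censoring times, with $Y\perp\!\!\!\perp C\mid X$. We observe $n$ independent copies of $(\tilde Y,\delta,X)$, where $\tilde Y=\min(Y,C)$ and $\delta=I(Y\le C)$. Write $Z=(\tilde Y,X)$, and let $|\cdot|$ denote the Euclidean or Frobenius norm.

Fix transformations $b=(b_1,\dots,b_h)^\top$. Assume that $E(X)=0$, that $\Sigma=E(XX^\top)$ is finite and nonsingular, and that $Xb(Y)^\top$ is integrable. The coefficient matrix is
$$
B=\Sigma^{-1}E\{Xb(Y)^\top\}.
$$
The central subspace is assumed to exist, with known dimension $d$, basis $\Gamma$ and orthogonal projection $\Pi$. The *linearity condition* is that $E(X\mid\Gamma^\top X)=A\Gamma^\top X$ for a constant matrix $A$. The *coverage condition* for a matrix whose columns lie in $\mathcal S_{Y|X}$ is that they span it.

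Let $\hat G_x(t)$ estimate $G_x(t)=P(C\ge t\mid X=x)$. The true and estimated weights are $w=\delta/G_X(\tilde Y)$ and $\hat w=\delta/\hat G_X(\tilde Y)$, both taken to be zero when $\delta=0$. Set
$$
\hat\Sigma=\frac1n\sum_{i=1}^n\hat w_iX_iX_i^\top,\qquad
\hat B=\hat\Sigma^{-1}\frac1n\sum_{i=1}^n\hat w_iX_ib(\tilde Y_i)^\top .
$$
Let $\hat\gamma_1,\dots,\hat\gamma_p$ be orthonormal eigenvectors of $\hat B\hat B^\top$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$. The ICPW estimator of $\mathcal S_{Y|X}$ is $\mathrm{Span}(\hat\gamma_1,\dots,\hat\gamma_d)$, and $\hat\Pi$ denotes the orthogonal projection onto it.

### 2.2 Regularity conditions

The conditions of Lu and Li are as follows.

- **(C1)** The support of $X$ is convex.
- **(C2)** For some $\tau>0$, $P(C=\tau)>0$ and $P(C>\tau)=0$.
- **(C3)** For each $x$, $\sup_{t\le\tau}|\hat G_x(t)-G_x(t)|=o_p(1)$.
- **(C4)** For $0\le t\le\tau$,
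$$
\sqrt n\{\hat G_x(t)-G_x(t)\}=W_n(t,x)+\rho_n(t,x),\qquad W_n=\frac1{\sqrt n}\sum_{j=1}^n\phi_j,
$$
where $\rho_n(t,x)=o_p(1)$ and
$$
\phi_j(t,x)=\psi_1(t,x)\int_0^t\psi_2(s)\,dM_j(s)+\psi_3(t,x)\psi_{4,j}.
$$
Here $\psi_1,\psi_2,\psi_3$ are bounded Lipschitz functions, the $M_j$ are independent mean-zero martingales, and the $\psi_{4,j}$ are i.i.d. with mean zero and finite variance.

We give (C4) its usual meaning as an influence function expansion. Thus $\psi_1,\psi_2,\psi_3$ are nonrandom, $M_j$ is right-continuous and square integrable on $[0,\tau]$, and the subjects' records $O_j=(Y_j,C_j,X_j,M_j,\psi_{4,j})$ are i.i.d.

Under (C2) no failure after $\tau$ is seen. We therefore define
$$
\Sigma_\tau=E\{I(Y\le\tau)XX^\top\},\qquad
B_\tau=\Sigma_\tau^{-1}E\{I(Y\le\tau)Xb(Y)^\top\},
$$
and the residual matrix $R=X\{b(\tilde Y)-B_\tau^\top X\}^\top$. The requirements to be made explicit are these.

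- **(A1)** $G_X(Y)>0$ almost surely on $\{Y\le\tau\}$, and $\Sigma_\tau$ is nonsingular.
- **(A2)** $E(w^2)<\infty$ and $E(w^2|R|^2)<\infty$.
- **(A3)** $\max_{i\le n}\delta_i|\rho_n(Z_i)|=o_p(1)$.

Lu and Li derive their estimator from the identity $E\{wb(\tilde Y)\mid X\}=E\{b(Y)\mid X\}$, which presupposes $G_X(Y)>0$ almost surely. Together with (C2), this forces $Y\le\tau$ almost surely. In their setting, then, (A1) holds and $B_\tau=B$.

Condition (A2) follows from the customary assumptions that $G_x(\tau)$ is bounded away from zero and that the complete-data least squares score has finite variance. It also allows unbounded weights. Condition (A3) says that (C4) can be used at the points where $\hat G$ is evaluated. It holds whenever the remainder in (C4) is uniform in $(t,x)$.

### 2.3 Asymptotic properties

**Theorem 1:** *Assume (C2), (C4) and (A1)–(A3).*

1. *As $n\to\infty$, $\sqrt n\{\mathrm{vec}(\hat B)-\mathrm{vec}(B_\tau)\}\to N(0,\Lambda)$ in distribution, where $\Lambda$ is the $ph\times ph$ matrix in (5) below.*
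2. *Under the linearity condition, $\mathrm{Span}(B_\tau)\subseteq\mathcal S_{Y|X}$. If $B_\tau$ also satisfies the coverage condition, then $|\hat\Pi-\Pi|=O_p(n^{-1/2})$.*

*In particular, if $G_X(Y)>0$ almost surely, both statements hold with $B$ in place of $B_\tau$.*

The last sentence gives both conclusions of Lu and Li's Theorem 1. The complete proof is in the Appendix. It makes no use of (C1), (C3) or the Lipschitz constants.

## 3. Examples

Every example below satisfies (C1)–(C4), with $\phi_j=0$. The examples explain the form of Theorem 1 and are not used in its proof.

### 3.1 The role of (A1)–(A3)

Take $p=h=1$, $b(y)=y$, $Y=1$, and $X$ uniform on $[-1,1]$. Given $X$, let $C=\tau=2$ with probability $g(X)$, and let $C=1/2$ otherwise. Then
$$
B=B_\tau=0,\qquad wR=wX,\qquad \hat B=\frac{\sum_i\hat w_iX_i}{\sum_i\hat w_iX_i^2}.
$$

*Observability.* Let $g(x)=I(x>0)$ and $\hat G=G$. Only (A1) fails, and $\hat B\to(1/4)/(1/6)=3/2$.

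*Variance of the weighted residual.* Let $g(x)=|x|^3$ and $\hat G=G$. Then $\hat\Sigma\to1/3$, so asymptotic normality of $\sqrt n\hat B$ would imply that of $n^{-1/2}\sum_iw_iX_i$. An i.i.d. sum with this normalization has a normal limit only if its terms have finite variance. Here, however, $E(w^2X^2)=E|X|^{-1}=\infty$.

*Variance of the weight.* Let $g(x)=|x|^{5/2}$, so that $E(w^2X^2)=2$ but $E(w^2)=\infty$. Put $\epsilon=n^{-5/9}$. For $t\le\tau$, let $\hat G_x(t)=\max\{G_x(t),\epsilon\}$ when $x>0$, and let $\hat G_x(t)=G_x(t)$ otherwise. The error is uniformly $o(n^{-1/2})$, so (A3) holds. Yet
$$
E(\hat wX)=\frac12\int_0^{\epsilon^{2/5}}\Big(\frac{x^{5/2}}{\epsilon}-1\Big)x\,dx=-\frac5{36}\,n^{-4/9}.
$$
Since $0\le\hat w\le w$, the variance of $n^{-1/2}\sum_i\hat w_iX_i$ is at most $2$, and $\hat\Sigma=O_p(1)$. Hence $\sqrt n\hat B\to-\infty$ in probability.

*Uniformity.* Let $g=1$. For $0<t\le\tau$, put $\hat G_x(t)=1/2$ if $x$ equals a positive sample value $X_i$, and $\hat G_x(t)=1$ otherwise. For each fixed $x$, $\hat G_x=G_x$ almost surely. Only (A3) fails, and $\hat B\to(1/4)/(1/2)=1/2$.

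### 3.2 Survival beyond follow-up

Let $X=(X^{(1)},X^{(2)})^\top$ be standard normal, and take $C=\tau=2$, $\hat G=G$ and $b(y)=y$. An independent fair coin decides whether $Y=1$ or $Y=3+I(X^{(1)}>0)$. Conditions (A1)–(A3) and linearity hold, and $B$ spans the central subspace, which is the first coordinate axis. Nevertheless $\hat B\to B_\tau=0$.

Replacing $X^{(1)}$ by $X^{(2)}$ in the definition of $Y$ changes the central subspace but leaves the law of the observed data unchanged. No estimator can therefore be consistent in both models. When $P(Y>\tau)>0$, neither part of Theorem 1 holds in general with $B$ in place of $B_\tau$.

## 4. Discussion

The martingale structure of (C4) enters the proof only through $E\phi_j(t,x)=0$ and the bound (1) below. Theorem 1 therefore holds, under its other conditions, for any censoring estimator whose i.i.d. expansion has these two properties.

Like the original theorem, ours assumes the expansion of $\hat G$. That expansion and (A3) must be checked for the censoring model in use, and a misspecified model is not covered. Weighted terms of infinite variance can lead to other rates and limits; see Ma and Wang (2020) for inverse probability weighted means.

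## Appendix: Proof of Theorem 1

Let $E_n$ denote the average over $O_1,\dots,O_n$. Let $E_0$ denote expectation over a new independent record, with the sample, and hence $W_n$ and the $\phi_j$, held fixed. Write $\|f\|=\sup_{t\le\tau,\,x}|f(t,x)|$.

### A.1 An averaging lemma

The process $U_n(t)=n^{-1/2}\sum_j\int_0^t\psi_2\,dM_j$ is a normalized sum of i.i.d. mean-zero square-integrable martingales. Doob's inequality gives
$$
E\sup_{t\le\tau}U_n(t)^2\le4EU_n(\tau)^2=4EU_1(\tau)^2 .
$$
Also, $n^{-1/2}\sum_j\psi_{4,j}$ has constant variance, and $\psi_1,\psi_3$ are bounded. So there is a finite $K$ such that
$$
E\|W_n\|^2\le K\quad\text{for all }n. \tag{1}
$$
The case $n=1$ gives $E\|\phi_j\|^2\le K$.

**Lemma 1:** *If $a=a(O)$ is real and integrable, then $(E_n-E_0)\{aW_n(Z)\}=o_p(1)$.*

*Proof.* Put $a'=aI(|a|\le n^{1/4})$. Replacing $a$ by $a'$ changes the expression by at most $\|W_n\|\,(E_n+E_0)|a-a'|$. This is $o_p(1)$, by (1) and because $E|a-a'|\to0$. What remains is
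$$
n^{-3/2}\sum_{i,j}\xi_{ij},\qquad \xi_{ij}=a_i'\phi_j(Z_i)-E_0\{a'\phi_j(Z)\}.
$$
For all $i,j$ we have $|\xi_{ij}|\le2n^{1/4}\|\phi_j\|$, so $E\xi_{ij}^2\le4Kn^{1/2}$.

For $i\ne j$, integrating $\xi_{ij}$ over $O_i$ alone gives zero by construction. Integrating it over $O_j$ alone also gives zero, because $E\phi_j(t,x)=0$. Hence $E(\xi_{ij}\xi_{kl})=0$ whenever some index occurs exactly once among $i,j,k,l$. At most $3n^2$ quadruples remain. By the Cauchy–Schwarz inequality,
$$
E\Big(n^{-3/2}\sum_{i,j}\xi_{ij}\Big)^2\le n^{-3}\cdot3n^2\cdot4Kn^{1/2}\to0.\qquad\square
$$

### A.2 Proof of part 1

Conditional independence gives $P(\delta=1\mid X,Y)=G_X(Y)$. By (C2) and (A1), $E(w\mid X,Y)=I(Y\le\tau)$. Since $\tilde Y=Y$ whenever $w\ne0$,
$$
E(wXX^\top)=\Sigma_\tau,\qquad E(wR)=0. \tag{2}
$$

Let $\Delta_i=\delta_i\{\hat G_{X_i}(\tilde Y_i)-G_{X_i}(\tilde Y_i)\}$. By (C4), (A3) and (1), $\max_i|\Delta_i|=O_p(n^{-1/2})$. By (A2), for every $\epsilon>0$,
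$$
P\big(\max_iw_i>\epsilon\sqrt n\big)\le nP(w>\epsilon\sqrt n)\le\epsilon^{-2}E\{w^2I(w>\epsilon\sqrt n)\}\to0 .
$$
Thus $\max_i|w_i\Delta_i|=o_p(1)$. With probability tending to one, all the numbers $q_i=(1+w_i\Delta_i)^{-1}$ are defined, and we have the exact identity
$$
\hat w_i=q_iw_i=w_i-w_i^2q_i\Delta_i,\qquad\text{where }\max_i|q_i-1|=o_p(1). \tag{3}
$$

The first equality in (3), together with (2) and the law of large numbers, gives $\hat\Sigma\to\Sigma_\tau$ in probability. In particular, $\hat B$ is defined with probability tending to one.

To use the second equality, note that $\sqrt n\,q_i\Delta_i=W_n(Z_i)+o_p(1)$ uniformly over uncensored $i$, by (1) and (A3). Moreover $w^2|R|\le w^2(1+|R|^2)$ is integrable. Applying (3), and then Lemma 1 to each entry of $w^2R$, we obtain
$$
\begin{aligned}
\hat\Sigma\sqrt n(\hat B-B_\tau)
&=n^{-1/2}\sum_i\hat w_iR_i\\
&=n^{-1/2}\sum_iw_iR_i-E_n\{w^2R\,W_n(Z)\}+o_p(1)\\
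&=n^{-1/2}\sum_i\eta_i+o_p(1),
\end{aligned} \tag{4}
$$
where $\eta_i=w_iR_i-E_0\{w^2R\,\phi_i(Z)\}$.

The $\eta_i$ are i.i.d., and they have mean zero by (2) and Fubini's theorem. They are square integrable by (A2) and (1), since the second term has norm at most $\|\phi_i\|E(w^2|R|)$. The central limit theorem and Slutsky's lemma now prove part 1, with
$$
\Lambda=\mathrm{Cov}\{\mathrm{vec}(\Sigma_\tau^{-1}\eta_1)\}. \tag{5}
$$

### A.3 Proof of part 2

If $d=0$, then $Y$ is independent of $X$, so $B_\tau=0$ and both projections vanish. Suppose $d\ge1$.

The definition of $\Gamma$ and linearity give $E(X\mid Y,\Gamma^\top X)=A\Gamma^\top X$. Multiply on the right by $I(Y\le\tau)X^\top\Gamma$, and separately by $I(Y\le\tau)b(Y)^\top$. Taking expectations yields
$$
\Sigma_\tau\Gamma=A\,\Gamma^\top\Sigma_\tau\Gamma,\qquad
\Sigma_\tau B_\tau=A\,\Gamma^\top\Sigma_\tau B_\tau .
$$
Eliminating $A$ gives $B_\tau=\Gamma(\Gamma^\top\Sigma_\tau\Gamma)^{-1}\Gamma^\top\Sigma_\tau B_\tau$, which proves the inclusion.

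For any orthogonal projection $Q$ of rank $d$,
$$
|(I_p-Q)\hat B|^2=\sum_{j=1}^p\hat\lambda_j\big(1-|Q\hat\gamma_j|^2\big).
$$
The numbers $|Q\hat\gamma_j|^2$ lie in $[0,1]$ and sum to $d$, so $Q=\hat\Pi$ minimizes this expression. Since $(I_p-\Pi)B_\tau=0$, it follows that
$$
|(I_p-\hat\Pi)\hat B|\le|(I_p-\Pi)\hat B|\le|\hat B-B_\tau| .
$$
By the triangle inequality, $|(I_p-\hat\Pi)B_\tau|\le2|\hat B-B_\tau|$.

Under coverage, $\Pi=B_\tau D$ for a fixed matrix $D$. Both projections have rank $d$, so
$$
|\hat\Pi-\Pi|^2=2d-2\,\mathrm{tr}(\hat\Pi\Pi)=2|(I_p-\hat\Pi)\Pi|^2\le8|D|^2\,|\hat B-B_\tau|^2 .
$$
The right side is $O_p(n^{-1})$ by part 1. $\square$
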